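# A SHORT PROOF OF THE CHARACTERIZATION THEOREM FOR PRODUCTION/DISTRIBUTION SYSTEMS WITH SUBMODULAR JOINT SETUP COSTS

Claude

*Autonomous unpublished manuscript*

We study replenishment intervals in an acyclic production/distribution network with constant demand rates, nonnegative incremental holding costs and a monotone, submodular joint setup cost. Federgruen and Zheng characterized the optimal solutions of the continuous relaxation of the power-of-two problem for this model, and showed that their cost equals the value of a dual program. We give a short, self-contained proof of this theorem, covering sufficiency, necessity and duality. Every ordering of the products defines a feasible dual solution, and a summation by parts shows that, under the theorem's conditions, an average of these solutions is optimal. No flow, minimax or polymatroid intersection theorem is used. The same orderings also prove the characterization of optimal power-of-two policies for a fixed base period.

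---

Power-of-two policies for multistage inventory systems were developed by Maxwell and Muckstadt (1985) and Roundy (1986). Queyranne (1985) and Federgruen, Queyranne and Zheng (1992) extended the theory to submodular joint setup costs. For this model, Federgruen and Zheng (1995) base their two-stage algorithm on a *characterization theorem* (their Theorem 1). Group the products by their replenishment intervals, and charge each group the costs that it adds to the groups with shorter intervals. The intervals solve the continuous relaxation exactly when each group uses its economic order interval and no part of a group would gain by ordering more often. Their cost then equals the value of a dual cost allocation problem.

The original proof builds a flow network for each group and applies the polymatroidal max-flow min-cut theorem of Lawler and Martel (1982). It takes a cost formula and a lemma for combining the groups from Federgruen and Zheng (1992), and the form of the dual from Federgruen, Queyranne and Zheng. For necessity it refers to Zheng (1987).

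Two other approaches are available. The first is the decomposition theory of Fujishige (1980), in the level-set form presented by Bach (2013). It is stated for one submodular function and a separable convex term, but the level-set argument adapts readily to the primal half of the theorem. The dual solution then needs a further existence result, such as convex duality, or the sandwich theorem of Frank (1982) followed by a transportation argument.

The second approach, and the closest to ours, is that of Chan and Ma (2025). Among other results, they show that a strictly monotone submodular cost and a monotone supermodular reward can be allocated proportionally within each group of the decomposition. They represent both base polytopes by distributions over permutations, minimize a divergence, and modify the minimizer by a sequence of adjacent interchanges.

Our proof rests on the observation that one ordering of the products allocates the setup costs and all the holding costs at once. An average of such allocations is automatically feasible for the dual, so it remains only to make one linear residual vanish. This takes a single sorting step, for all groups together. The only existence principle needed is that a continuous function attains its minimum on a compact set.

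The ingredients are classical, and we prove each one where it is used. The allocation of setup costs along an ordering is the greedy vector of Edmonds (1970) and Shapley (1971). The sorting step is the device by which Derks (1992) reproved the theorem of Weber (1988) that the core of a game lies in the convex hull of its marginal vectors. We use it in the nearest-point form familiar from Wolfe (1976) and Fujishige. Chan and Ma also use a common ordering for two set functions, in their Frank–Wolfe iteration. Our contribution is to combine these ideas into a direct proof of the whole characterization theorem. We do not revisit the algorithms of Federgruen and Zheng or their complexity bounds.

In Section 1 we state the model and the one lemma that we need. The characterization theorem is proved in Section 2. Section 3 treats its counterpart for power-of-two policies.

## 1. THE MODEL

Let $N$ be the set of $n$ products and $R$ the set of routes, i.e., of directed paths that end at a product with external demand. Route $r$ has a holding cost coefficient $H_r\ge 0$. We regard a route simply as a nonempty subset of $N$; the network plays no further role. Let

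$$H(S)=\sum_{r\subseteq S}H_r,\qquad S\subseteq N .$$

Replenishing the products in $S$ together costs $K(S)$, where $K(\emptyset)=0$ and:

i. (**Monotonicity**) $K(S)\le K(T)$ for $S\subseteq T$;

ii. (**Submodularity**) $K(T\cup\{i\})-K(T)\le K(S\cup\{i\})-K(S)$ for $S\subseteq T$ and $i\notin T$.

For a vector $\mathbf y$ we write $y(S)=\sum_{i\in S}y_i$. The setup cost polyhedron is

$$\mathbf K=\{\mathbf k\ge 0:\ k(S)\le K(S)\text{ for all }S\subseteq N\}.$$

As in Federgruen and Zheng (1995), the cost of a vector $\mathbf t>0$ of replenishment intervals is

$$c(\mathbf t)=\max_{\mathbf k\in\mathbf K}L(\mathbf k,\mathbf t),\qquad L(\mathbf k,\mathbf t)=\sum_{i\in N}\frac{k_i}{t_i}+\sum_{r\in R}H_r\max_{i\in r}t_i. \tag{1}$$

Fix a base period $T_L>0$, and let $\mathbf T$ be the set of vectors with $t_i=2^{m_i}T_L$, $m_i$ integer. The power-of-two problem and its relaxation are the following.

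**Problem P**

$$c^*=\inf_{\mathbf t\in\mathbf T}c(\mathbf t).$$

**Problem RP**

$$c_*=\inf_{\mathbf t>0}c(\mathbf t).$$

The dual of **RP** has two forms. The first is

$$c_D=\sup_{\mathbf k\in\mathbf K}\ \inf_{\mathbf t>0}L(\mathbf k,\mathbf t).$$

The second also divides each $H_r$ among the products on route $r$.

**Problem D**

$$\text{maximize}\quad D(\mathbf k,\mathbf x,\mathbf v)=\sum_{i\in N}2(k_iv_i)^{1/2}$$

subject to

$$\mathbf k\in\mathbf K,\qquad \mathbf x\ge0,\qquad \sum_{i\in r}x_{ri}=H_r\ \ (r\in R),\qquad \sum_{r\ni i}x_{ri}=v_i\ \ (i\in N).$$

We do not assume that the two forms have the same value. The feasible set of **D** is convex. For a feasible triple and any $\mathbf u>0$,

$$c(\mathbf u)\ \ge\ L(\mathbf k,\mathbf u)\ \ge\ \sum_{i\in N}\Big(\frac{k_i}{u_i}+v_iu_i\Big)\ \ge\ D(\mathbf k,\mathbf x,\mathbf v). \tag{2}$$

The second inequality holds because $H_r\max_{i\in r}u_i\ge\sum_{i\in r}x_{ri}u_i$, and the third is the arithmetic-geometric mean inequality. Hence

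$$D(\mathbf k,\mathbf x,\mathbf v)\ \le\ \inf_{\mathbf u>0}L(\mathbf k,\mathbf u)\ \le\ c_D\ \le\ c_*. \tag{3}$$

**Definition 1.** Let $\pi=(i_1,\dots,i_n)$ be an ordering of $N$, with initial segments $S_j=\{i_1,\dots,i_j\}$ and $S_0=\emptyset$. Its *allocation* $(\mathbf k^\pi,\mathbf x^\pi,\mathbf v^\pi)$ is defined as follows. Put $k^\pi_{i_j}=K(S_j)-K(S_{j-1})$. Put $x^\pi_{ri}=H_r$ if $i$ is the member of $r$ that comes last in $\pi$, and $x^\pi_{ri}=0$ otherwise. Put $v^\pi_i=\sum_{r\ni i}x^\pi_{ri}$.

A route is contained in $S_j$ exactly when its last member under $\pi$ belongs to $S_j$. Thus

$$k^\pi(S_j)=K(S_j),\qquad v^\pi(S_j)=H(S_j). \tag{4}$$

We also need the formula for summation by parts: for any vectors $\mathbf w$ and $\mathbf y$, with $w_{i_{n+1}}=0$,

$$\sum_{i\in N}w_iy_i=\sum_{j=1}^n\,(w_{i_j}-w_{i_{j+1}})\,y(S_j). \tag{5}$$

**Lemma 1.** *The allocation of any ordering $\pi$ is feasible for* **D**. *If $\mathbf u>0$ is nondecreasing along $\pi$, then*

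$$c(\mathbf u)=\sum_{i\in N}\Big(\frac{k_i^\pi}{u_i}+v_i^\pi u_i\Big). \tag{6}$$

**Proof.** The constraints on $\mathbf x^\pi$ and $\mathbf v^\pi$ hold by construction, and $\mathbf k^\pi\ge0$ by monotonicity. For $S\subseteq N$, submodularity gives

$$k^\pi(S)\le\sum_{j:\,i_j\in S}\big[K(S\cap S_j)-K(S\cap S_{j-1})\big]=K(S),$$

so $\mathbf k^\pi\in\mathbf K$.

For any $\mathbf k\in\mathbf K$, apply (5) with $w_i=1/u_i$ and $\mathbf y=\mathbf k^\pi-\mathbf k$. Every term on the right is nonnegative, since $\mathbf w$ is positive and nonincreasing along $\pi$ and $y(S_j)=K(S_j)-k(S_j)\ge0$. So $\mathbf k^\pi$ attains the maximum that defines $c(\mathbf u)$. Finally, the last member of a route under $\pi$ has the largest interval on that route, so the holding cost is $\sum_i v_i^\pi u_i$. ∎

## 2. THE CHARACTERIZATION THEOREM

**Definition 2.** For a partition $(N_1,\dots,N_M)$ of $N$ into nonempty groups, let $E_0=\emptyset$ and $E_l=N_1\cup\dots\cup N_l$. For $S\subseteq N_l$, let

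$$K_l(S)=K(E_{l-1}\cup S)-K(E_{l-1}),\qquad H_l(S)=H(E_{l-1}\cup S)-H(E_{l-1}).$$

An ordering is *compatible* if it lists the products of $N_1$ first, then those of $N_2$, and so on.

If $\pi$ is compatible and $S$ is an initial segment of $N_l$ under $\pi$, then (4) gives

$$k^\pi(S)=K_l(S),\qquad v^\pi(S)=H_l(S). \tag{7}$$

**Theorem 1.** (Characterization theorem for **RP**; Federgruen and Zheng 1995) *Let $0<t(1)\le\dots\le t(M)$, and let $t_i=t(l)$ for $i\in N_l$. Suppose that for $l=1,\dots,M$:*

i. $K_l(N_l)=t(l)^2H_l(N_l)$;

ii. $K_l(S)\ge t(l)^2H_l(S)$ *for all* $S\subseteq N_l$.

*Then $\mathbf t$ is optimal for* **RP**, *both forms of the dual attain their optimum, and*

$$c(\mathbf t)=c_*=c_D=\max D.$$

*Conversely, if $\mathbf t$ is optimal for* **RP** *and $t(1)<\dots<t(M)$ are its distinct component values, then* i *and* ii *hold.*

Federgruen and Zheng write the conditions as ratios. We have cleared the denominators, so that they may vanish.

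**Proof.** *Sufficiency and duality.* Let $Q$ be the convex hull of the allocations of all compatible orderings. Since $\mathbf t$ is nondecreasing along each of them, Lemma 1 and averaging show that every $(\mathbf k,\mathbf x,\mathbf v)\in Q$ is feasible for **D** and satisfies

$$c(\mathbf t)=\sum_{i\in N}\Big(\frac{k_i}{t_i}+v_it_i\Big). \tag{8}$$

Define the *residual* $\mathbf z$ of a triple by $z_i=k_i-t_i^2v_i$. By (7), the residual $\mathbf z^\pi$ of a compatible ordering sums to zero over each group (condition i), and has a nonnegative sum over each initial segment of a group (condition ii). Therefore

$$z^\pi(S_j)\ge0\ \text{ for all } j,\ \text{ with equality if } i_j \text{ is last in its group.} \tag{9}$$

Choose a triple $(\mathbf k,\mathbf x,\mathbf v)$ in the compact set $Q$ whose residual $\mathbf z$ has least Euclidean norm. Let $\pi$ be a compatible ordering that lists each group in nondecreasing order of $z_i$. As $Q$ is convex, $\|\mathbf z+\varepsilon(\mathbf z^\pi-\mathbf z)\|^2$ is minimized over $0\le\varepsilon\le1$ at $\varepsilon=0$. Its derivative there, $2\,\mathbf z\cdot(\mathbf z^\pi-\mathbf z)$, is thus nonnegative. With (5), this gives

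$$\|\mathbf z\|^2\ \le\ \mathbf z\cdot\mathbf z^\pi=\sum_{j=1}^n(z_{i_j}-z_{i_{j+1}})\,z^\pi(S_j)\ \le\ 0 .$$

The last inequality holds term by term, by (9). If $i_j$ is last in its group, the second factor is zero. Otherwise the first factor is nonpositive and the second is nonnegative.

Hence $k_i=t_i^2v_i$ for all $i$. The $i$th term of (8) then equals $2(k_iv_i)^{1/2}$, so

$$D(\mathbf k,\mathbf x,\mathbf v)=c(\mathbf t)\ge c_*.$$

By (3), equality holds here and throughout (3). Thus $\mathbf t$ solves **RP**, $\mathbf k$ attains $c_D$, and the triple solves **D**, all with the same value.

*Necessity.* Let $S\subseteq N_l$, and take a compatible ordering $\pi$ that lists $S$ first within $N_l$. Change the interval of the products in $S$ from $t(l)$ to $\tau$. Since $t(1)<\dots<t(M)$, the new vector is nondecreasing along $\pi$ when $\tau$ is slightly below $t(l)$. If $S=N_l$, this is also true when $\tau$ is slightly above $t(l)$. For these values of $\tau$, (6) and (7) show that its cost is

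$$K_l(S)/\tau+H_l(S)\,\tau+\text{constant}. \tag{10}$$

Because $\mathbf t$ is optimal, the derivative of (10) at $\tau=t(l)$, namely $H_l(S)-K_l(S)/t(l)^2$, is nonpositive, and is zero if $S=N_l$. These are conditions ii and i. ∎

A small example shows what the averaging does. Take two products with routes $\{1\}$ and $\{2\}$, both with $H_r=1$, and let $K(S)=2$ for $S\ne\emptyset$. The vector $\mathbf t=(1,1)$ satisfies i and ii and costs $4$. The two orderings give $\mathbf k=(2,0)$ and $\mathbf k=(0,2)$, each with $\mathbf v=(1,1)$ and dual value $2\sqrt2$. Their midpoint has residual zero and dual value $4$.

## 3. POWER-OF-TWO POLICIES

Theorem 2 of Federgruen and Zheng (1995) gives sufficient conditions for optimality in **P**, with the proof deferred to an unabridged version of that paper. Lemma 1 shows that these conditions are both sufficient and necessary. Here no averaging is needed, because the ordering may depend on the competing policy.

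**Theorem 2.** (Characterization theorem for **P**) *Let $\mathbf t\in\mathbf T$ have distinct component values $t(1)<\dots<t(M)$, and let $N_l=\{i:t_i=t(l)\}$. Then $\mathbf t$ is optimal for* **P** *if and only if, for all $l$ and all $S\subseteq N_l$,*

$$K_l(S)\ \ge\ \tfrac12\,t(l)^2H_l(S), \tag{11}$$

$$K_l(N_l)-K_l(S)\ \le\ 2\,t(l)^2\,[H_l(N_l)-H_l(S)]. \tag{12}$$

The original statement also lists two bounds on $t(l)$. They are the case $S=N_l$ of (11) and the case $S=\emptyset$ of (12).

**Proof.** *Sufficiency.* Let $\mathbf u\in\mathbf T$. Take a compatible ordering that lists each group in nondecreasing order of $u_i$, and let $(\mathbf k,\mathbf x,\mathbf v)$ be its allocation. Put

$$a_i=\max\{1/u_i-1/t_i,\,0\},\qquad b_i=\max\{1/t_i-1/u_i,\,0\}.$$

Applying (2) to $\mathbf u$ and (6) to $\mathbf t$, we obtain

$$\begin{aligned}c(\mathbf u)-c(\mathbf t)&\ge\sum_{i\in N}\Big(\frac1{u_i}-\frac1{t_i}\Big)(k_i-u_it_iv_i)\\&\ge\sum_{i\in N}a_i\big(k_i-\tfrac12t_i^2v_i\big)+\sum_{i\in N}b_i\big(2t_i^2v_i-k_i\big).\end{aligned}$$

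The second inequality holds because $u_i<t_i$ implies $u_i\le t_i/2$, and $u_i>t_i$ implies $u_i\ge2t_i$.

Within a group, the $a_i$ are nonnegative and nonincreasing, and the partial sums of $k_i-\frac12t_i^2v_i$ are nonnegative by (7) and (11). Summation by parts in each group shows that the first sum is nonnegative. When a group is read backward, the $b_i$ are nonnegative and nonincreasing, and the partial sums of $2t_i^2v_i-k_i$ are nonnegative by (7) and (12). So the second sum is nonnegative too, and $c(\mathbf u)\ge c(\mathbf t)$.

*Necessity.* Take a compatible ordering that lists $S$ first within $N_l$. Halving the intervals on $S$, or doubling those on $N_l\setminus S$, gives a vector in $\mathbf T$ that is still nondecreasing along this ordering. By (6) and (7), the respective changes in cost are

$$\frac{K_l(S)}{t(l)}-\frac{t(l)H_l(S)}2\qquad\text{and}\qquad t(l)\,[H_l(N_l)-H_l(S)]-\frac{K_l(N_l)-K_l(S)}{2t(l)} .$$

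Both are nonnegative if $\mathbf t$ is optimal, which gives (11) and (12). ∎
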